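# The Degree of Reward To-Go Approximations in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case performance of a policy in a robust Markov decision process (MDP) can be bounded from below by approximating the reward to-go with a constant or affine function of the uncertain parameters. We ask which polynomial degree makes this bound accurate. Truncating the planning horizon suggests a degree of order $H=1/(1-\lambda)$, where $\lambda$ is the discount factor. We show that much less is often enough. For every convex parameter set, whatever its shape and dimension, the worst-case error decays in the degree at exactly the rate $\lambda/(1+\sqrt{1-\lambda^2})$. Up to logarithmic factors, degree $\sqrt{qH}$ suffices for $q\le H$ parameters, and boxes require this degree. For ellipsoids the dimension drops out: up to logarithmic factors, degree $\sqrt H$ is necessary and sufficient, however many states, actions and parameters there are. Dimension-free bounds persist for intersections of ellipsoids.

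**Notation** A *convex body* is a compact convex subset of $\mathbb R^m$ with nonempty interior. We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the spectral norm of a matrix, and $\mathbf 1$ for the vector of ones. For a function $f$ on a convex body $X$, $E_d(f;X)$ is the uniform distance on $X$ between $f$ and the real polynomials of total degree at most $d$. The letters $C$ and $c$ stand for positive absolute constants that may change between occurrences, and $\mathcal O(\cdot)$ hides absolute constants only.

## 1 Introduction

Robust MDPs protect a decision maker against errors in estimated transition probabilities [10, 19, 24]. If the same unknown parameter affects several states, dynamic programming no longer yields the worst-case performance of a policy, and one resorts to bounds. This paper determines how complicated such bounds have to be.

We adopt the model of Wiesemann, Kuhn and Rustem [24]. An MDP has finitely many states and actions, an initial distribution $p_0$, rewards $r(s,a,s')\in[0,1]$ and a discount factor $\lambda\in(0,1)$. We call $H:=1/(1-\lambda)$ the *horizon*. The transition probabilities are affine functions of a parameter $\xi$ that ranges over a convex body $\Xi\subset\mathbb R^q$. A stationary policy induces a stochastic matrix $P(\xi)$ and a vector $r(\xi)$ of expected rewards, both affine in $\xi$. Its *reward to-go* and its worst-case expected total reward are

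$$v(\xi):=\sum_{t=0}^\infty\lambda^tP(\xi)^t\,r(\xi)\qquad\text{and}\qquad z^*:=\min_{\xi\in\Xi}p_0^\top v(\xi).\tag{1}$$

Since $(I-\lambda P)^{-1}$ has non-negative entries, every function $\vartheta$ with $\vartheta\le r+\lambda P\vartheta$ satisfies $\vartheta\le v$. Hence $z^*$ is bounded from below by

$$z_d:=\sup_{\vartheta}\Big\{\min_{\xi\in\Xi}p_0^\top\vartheta(\xi)\;:\;\vartheta(\xi)\le r(\xi)+\lambda P(\xi)\vartheta(\xi)\ \ \forall\xi\in\Xi\Big\},\tag{2}$$

where the components of $\vartheta$ range over the polynomials of degree at most $d$.

The first two members of this hierarchy are the subject of [24]. There it is shown that $z_0$ is the worst case over the $s$-rectangular hull of the uncertainty set, in which each state receives its own copy of $\xi$, and that $z_1$ is the value of a semidefinite program if $\Xi$ is an ellipsoid. Refinements are suggested in [24], but their accuracy is only assessed a posteriori. We ask how far one has to climb the hierarchy. To make the question precise, define

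$$\Gamma_d:=\sup\frac{z^*-z_d}{H}\qquad\text{and}\qquad D(\epsilon):=\min\{d:\Gamma_d\le\epsilon\},\quad\epsilon\in(0,1/2].\tag{3}$$

The supremum runs over all MDPs with parameter set $\Xi$ and discount factor $\lambda$, with any number of states and actions, and over all stationary policies. The first $d$ terms of the series in (1) are feasible in (2), so that $\Gamma_d\le\lambda^d$ and $D(\epsilon)\le\lceil H\log\epsilon^{-1}\rceil$. We know of no better bound in the literature.

Our contributions are the following.

1. We find the exact convergence rate of the hierarchy. For every convex body $\Xi$, $\Gamma_d^{1/d}$ tends to $\lambda/(1+\sqrt{1-\lambda^2})\approx1-\sqrt{2/H}$.
2. We show that degree $\sqrt{qH}$ always suffices, up to a logarithmic factor, and that boxes of dimension $q\le H$ require it.
3. Our main result removes the dependence on $q$ for ellipsoids, where the required degree is $\sqrt H$ up to logarithmic factors. For sets described by $L$ concave quadratic inequalities, which is the class considered in [24], degree $L\sqrt H$ suffices up to logarithmic factors.
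4. We give a condition under which degree one is exact. It implies that the semidefinite program of [24] is typically exact for long observation histories.

Table 1 collects the degree bounds.

| parameter set $\Xi$ | necessary | sufficient |
|---|---|---|
| convex body in $\mathbb R^q$ | $\sqrt H$ | $\sqrt{qH}$ |
| box in $\mathbb R^q$ | $\sqrt{qH}$ | $\sqrt{qH}$ |
| ellipsoid | $\sqrt H$ | $\sqrt H$ |
| product of $L$ ellipsoids | $\sqrt{LH}$ | $\sqrt{LH}$ |
| $L$ concave quadratic inequalities | $\sqrt H$ | $L\sqrt H$ |

Table 1: *Bounds on $D(\epsilon)$ for $\epsilon<1/8$ and $H\ge2$, up to powers of $\log(H/\epsilon)$. Each bound holds for every set in its row. Entries that exceed $H$ are to be replaced by $H$.*

Exact policy evaluation without rectangularity is strongly $\mathcal{NP}$-hard [24] and $\forall\mathbb R$-complete [22]. Tractable special cases are studied in [7], the limits of dynamic programming in [8], and gradient methods in [15]. Polynomial decision rules have been proposed for multi-stage problems in [2, 4]. Polynomial subsolutions of Bellman inequalities, with the state as the variable, are analysed in [13]. Liu *et al.* [16] fit polynomials to the value functions of parametric Markov models and examine the effect of the degree numerically.

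In one variable, square-root degree reductions are classical [18], and they appear in moment matching arguments for binomial mixtures [23]. In fixed dimension, we build on the Bernstein–Walsh theorem of Siciak [21] and on Baran's formula for the simplex [3]. Our contribution there is to link this formula to stochastic matrices and to control the constants. These tools lose a factor that is exponential in $q$, so the result for ellipsoids needs a different argument. We credit its ingredients where they are used.

Section 2 reduces our question to one about sequential experiments. Sections 3 and 4 treat general and ellipsoidal parameter sets, respectively. Section 5 considers confidence ellipsoids, and Section 6 concludes.

**Remark 1.1 (Policy Improvement)** *The gap $\Gamma_d$ is uniform over policies. A stationary policy that maximises $z_d$ is therefore within $H\Gamma_d$ of the best worst-case reward among stationary policies.*

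## 2 Sequential Experiments

This section shows that $\Gamma_d$ is governed by the polynomial approximation of certain decision trees.

A *measurement* on a convex body is a finite family of affine functions $\ell_i$ that are non-negative on the body and sum to one. It returns outcome $i$ with probability $\ell_i(\xi)$. A *coin* is a measurement with two outcomes, and we identify it with its success probability.

An *$n$-stage experiment* is a finite tree of depth at most $n$. Each inner node carries a measurement on $\Xi$ and has one child per outcome. Each leaf $\omega$ carries a payoff $r_\omega\in[0,1]$. The probability $F_\omega(\xi)$ of reaching $\omega$ is a product of at most $n$ affine functions, and the *expected payoff* is $f:=\sum_\omega r_\omega F_\omega$. We set

$$\Delta_{n,d}:=\sup\{E_d(f;\Xi)\;:\;f\text{ is the expected payoff of an $n$-stage experiment}\}.$$

Note that $\Delta_{n,d}\le1$, that $\Delta_{n,d}$ is non-decreasing in $n$, and that it vanishes for $d\ge n$.

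**Proposition 2.1** *For all $n\ge1$ and $d\ge0$, we have*

$$\lambda^n\Delta_{n,d}\;\le\;\Gamma_d\;\le\;3\sum_{k=1}^\infty\lambda^{k-1}\Delta_{k,d}\;\le\;3H(\Delta_{n,d}+\lambda^n).\tag{4}$$

**Proof** Each component of $P^{k-1}r$ is the expected payoff of a $k$-stage experiment. Since $E_d$ is a seminorm, there is a vector $h$ of polynomials of degree at most $d$ whose components are within $\eta:=\sum_k\lambda^{k-1}\Delta_{k,d}$ of those of $v$. We have $r+\lambda Ph-h=(I-\lambda P)(v-h)\ge-2\eta\mathbf 1$. Hence $h-2\eta H\mathbf 1$ is feasible in (2), and its objective value is at least $z^*-3\eta H$. This proves the second inequality. The third follows by splitting the sum at $k=n$.

For the first inequality, take an $n$-stage experiment with expected payoff $f$, and pad it so that all leaves have depth $n$. Form an MDP with one action whose states are the nodes of two copies of the tree. The leaves are absorbing. They pay $r_\omega$ per period in the first copy and $1-r_\omega$ in the second, and no other rewards are paid. The MDP starts in either root with probability $1/2$.

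The roots have the rewards to-go $v_1=H\lambda^nf$ and $v_2=H\lambda^n(1-f)$, so $p_0^\top v$ is constant. If $\vartheta$ is feasible in (2) with objective value $z^*-g$, then $\vartheta\le v$ implies $0\le v_1-\vartheta_1\le2g$ on $\Xi$. Thus $H\lambda^nE_d(f;\Xi)\le g$. ■

As $\lambda^n\le e^{-n/H}$, we obtain the following criterion:

$$D(\epsilon)\le d\quad\text{if}\quad\Delta_{n,d}\le\frac{\epsilon}{6H}\ \text{ for }\ n=\Big\lceil H\log\frac{6H}{\epsilon}\Big\rceil.\tag{5}$$

**Remark 2.2 (History Dependent Policies)** *Under any history dependent policy, the expected reward in period $t$ is a mixture of expected payoffs of $(t+1)$-stage experiments. If two prior distributions on $\Xi$ have the same moments up to degree $d$, they therefore assign the same expected total reward to every policy, up to $2H(\Delta_{n,d}+\lambda^n)$. Our results thus also bound the number of moments that matter in Bayesian and distributionally robust MDPs.*

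## 3 General Convex Parameter Sets

We first bound $\Delta_{n,d}$ by extending experiments to complex parameters. We then derive the convergence rate of the hierarchy and the degree needed for a given accuracy.

### 3.1 Approximation of Experiments

For a convex body $X\subset\mathbb R^m$ and $\zeta\in\mathbb C^m$, define

$$\Phi_X(\zeta):=\sup\Big\{\sum_i|\ell_i(\zeta)|\;:\;(\ell_i)\text{ is a measurement on }X\Big\}.$$

Thus $\Phi_X\ge1$, with equality on $X$. We use two results from complex analysis.

* *Baran's formula* ([3], see also [12]). On the hyperplane $\{w\in\mathbb C^k:\sum_iw_i=1\}$, the function $\operatorname{arcosh}\sum_i|w_i|$ is the pluricomplex Green function of the probability simplex. In particular, it is plurisubharmonic.
* *Hörmander's estimate* [9, Theorem 4.4.2]. Let $\varphi$ be plurisubharmonic on $\mathbb C^m$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\varphi}(1+\|\zeta\|^2)^{-2}\le\int|g|^2e^{-\varphi}$.

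The next lemma is a Bernstein–Walsh inequality with an explicit constant. Proving such inequalities through the $\bar\partial$-equation is a known technique; we refer to [14] for background.

**Lemma 3.1** *Let $X\subset\mathbb R^m$ be a convex body, $k\ge1$ an integer and $\tau>0$. If a real polynomial $f$ satisfies $|f(\zeta)|\le M$ whenever $\Phi_X(\zeta)\le\cosh\tau$, then*

$$E_{k+2}(f;X)\le(6mk)^{4m}e^{-k\tau}M.$$

**Proof** The claim is trivial if $k\tau\le2$, so assume that $\tau>2/k$. By affine invariance and John's theorem, we may assume that $X$ contains the unit ball and lies in the ball of radius $m$. The gradient of any member $\ell_i$ of a measurement then has norm at most $\ell_i(0)$, which shows that $\Phi_X$ is 1-Lipschitz. By Baran's formula, $U:=\operatorname{arcosh}\Phi_X$ is a supremum of plurisubharmonic functions. Being continuous, it is plurisubharmonic itself. Also, $e^{U(\zeta)}\le2(1+\|\zeta\|)$.

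Let $\chi$ equal one where $U\le\tau-1/k$, equal zero where $U\ge\tau$, and be affine in $\Phi_X$ in between. Since $\cosh\tau-\cosh(\tau-1/k)\ge\cosh(2/k)-\cosh(1/k)\ge k^{-2}$, the function $\chi$ is $k^2$-Lipschitz. Set $g:=\bar\partial(\chi f)=f\bar\partial\chi$ and $\varphi:=2kU+(m+1)\log(1+\|\zeta\|^2)$. As $\int(1+\|\zeta\|^2)^{-m-1}=\pi^m/m!$, Hörmander's estimate yields a function $u$ with $\bar\partial u=g$ and

$$\int|u|^2e^{-2kU}(1+\|\zeta\|^2)^{-m-3}\;\le\;M^2k^4e^{2-2k\tau}\,\frac{\pi^m}{m!}.\tag{6}$$

The function $h:=\chi f-u$ is entire. Since $|\chi f|\le M$, inequality (6) and the growth of $U$ give $\int|h|^2(1+\|\zeta\|^2)^{-k-m-3}<\infty$. Monomials are orthogonal under radial weights, so $h$ is a polynomial of degree at most $k+2$.

Fix $x\in X$. On the complex ball of radius $1/(2k^2)$ around $x$, we have $U\le1/k$, $\chi=1$ and $1+\|\zeta\|^2\le(m+2)^2$. In particular, $u=f-h$ is holomorphic there. The ball has volume $(2k^2)^{-2m}\pi^m/m!$, so the mean value inequality and (6) imply

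$$|f(x)-h(x)|\le e^2k^2(2k^2)^m(m+2)^{m+3}e^{-k\tau}M\le(6mk)^{4m}e^{-k\tau}M.$$

It remains to take the real part of $h$. ■

**Proposition 3.2** *For every convex body $\Xi\subset\mathbb R^q$, all $n,k\ge1$ and all $\tau>0$, we have*

$$\Delta_{n,k+2}\le(6qk)^{4q}e^{-k\tau}\cosh^n\tau.\tag{7}$$

*In particular, $\Delta_{n,k+2}\le(6qk)^{4q}e^{-k^2/(2n)}$.*

**Proof** Induction on the depth of the tree shows that $\sum_\omega|F_\omega(\zeta)|\le\Phi_\Xi(\zeta)^n$, so (7) follows from Lemma 3.1. For the second claim, use $\cosh\tau\le e^{\tau^2/2}$ and set $\tau:=k/n$. ■

### 3.2 The Rate of Convergence

Define $\tau_0:=\operatorname{arcosh}(1/\lambda)$ and $\rho:=e^{-\tau_0}=\lambda/(1+\sqrt{1-\lambda^2})$. The hierarchy can be solved in closed form for the following MDP.

**Example 3.3** *Let $x(\xi)$ be an affine function that maps $\Xi$ onto $[-1,1]$. Consider two states and one action. The MDP stays in its state with probability $(1+x)/2$ and switches otherwise. State 1 pays reward one, state 2 pays nothing, and $p_0$ is uniform, so that $z^*=H/2$. Write $\vartheta_{1,2}=H/2-g\pm h/2$. Then the objective value in (2) is $z^*-\max_\Xi g$, and the constraints read*

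$$2(1-\lambda)\,g\;\ge\;|1-(1-\lambda x)h|.$$

*Restrict these to a segment in $\Xi$ along which $x$ runs from $-1$ to $1$. There, $1-(1-\lambda x)h$ is a polynomial in $x$ of degree at most $d+1$ that equals one at $x=1/\lambda$. Its maximum modulus on $[-1,1]$ is at least $1/\cosh((d+1)\tau_0)$, with equality for the scaled Chebyshev polynomial. Hence*

$$\frac{z^*-z_d}{H}=\frac1{2\cosh((d+1)\tau_0)}.\tag{8}$$

*For $\lambda=0.99$, this gap falls below $0.01$ at degree 32, whereas truncating the series in (1) requires degree 390.*

No MDP converges at a slower exponential rate than this one.

**Theorem 3.4** *For every convex body $\Xi\subset\mathbb R^q$ and every $d\ge3$, we have*

$$\tfrac12\rho^{d+1}\;\le\;\Gamma_d\;\le\;\lambda^{-2}(6qd)^{4q+2}\rho^{d-2}.$$

*In particular, $\lim_{d\to\infty}\Gamma_d^{1/d}=\lambda/(1+\sqrt{1-\lambda^2})$.*

**Proof** The lower bound follows from (8). For the upper bound, let $k:=d-2$. If $k\tau_0\le1$, the claimed bound exceeds one and there is nothing to prove. Otherwise, set $\tau:=\tau_0-1/k$. Since $\cosh\tau_0-\cosh\tau\ge\cosh(1/k)-1\ge1/(2k^2)$, we have

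$$\sum_{n=1}^\infty\lambda^{n-1}\cosh^n\tau=\frac{\cosh\tau\,\cosh\tau_0}{\cosh\tau_0-\cosh\tau}\le\frac{2k^2}{\lambda^2}.$$

Inequalities (4) and (7) now give $\Gamma_d\le6e\,k^2\lambda^{-2}(6qk)^{4q}\rho^k$, which implies the claim. ■

### 3.3 The Degree for a Given Accuracy

The rate in Theorem 3.4 does not depend on $\Xi$, but the degree at which it sets in does.

**Theorem 3.5** *The degree $D(\epsilon)$ satisfies the following bounds.*

*(a) For every convex body $\Xi\subset\mathbb R^q$, we have $D(\epsilon)\le C\sqrt{\min\{q,H\}\,H}\,\log(2H/\epsilon)$.*

*(b) If $\Xi$ is a Cartesian product of $k\ge1$ convex bodies, $H\ge2$ and $\epsilon<1/8$, then $D(\epsilon)\ge c\sqrt{\min\{k,H\}\,H}$.*

**Proof** For $q\ge H$, claim (a) follows from $\Gamma_d\le\lambda^d$. For $q<H$, let $\Lambda:=\log(2H/\epsilon)$, take $n=\mathcal O(H\Lambda)$ from (5), and apply Proposition 3.2 with $k:=\lceil C_1\sqrt{qH}\Lambda\rceil$. We have $k^2/(2n)\ge cC_1^2q\Lambda$, while $4q\log(6qk)=\mathcal O(q\Lambda+q\log C_1)$. Hence (5) applies once $C_1$ is a large enough constant.

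As for (b), set $n:=\lfloor H/2\rfloor$, $m:=\min\{k,n\}$ and $N:=\lfloor n/m\rfloor$. Let $d:=D(\epsilon)$. Since $\lambda^n\ge1/2$, Proposition 2.1 gives $\Delta_{n,d}<1/4$. In each of the first $m$ factors of $\Xi$, choose an affine function $x_i$ with range $[-1,1]$ and a segment on which it attains this range. Then $\Xi$ contains a copy of the cube $[-1,1]^m$ with coordinates $x_i$, and the functions $(1+x_i)/2$ are coins on $\Xi$.

Tossing each coin once yields the expected payoff $(1+x_1\cdots x_m)/2$. On the vertices of the cube, the parity $x_1\cdots x_m$ is orthogonal to all polynomials of degree below $m$, see [17]. These polynomials thus incur an error of at least $1/2$, and we conclude that $d\ge m$.

Now toss each coin $N$ times, record the outcomes as $\pm1$, and let $\hat x$ be the vector of sample means. We have $\mathbb E\|\hat x-x\|^2\le m/N$. With $\eta:=4\sqrt{m/N}$, it follows that $\|\hat x-x\|<\eta/2$ with probability at least $3/4$. Let $\mathcal N$ be a maximal subset of the cube with pairwise distances at least $\eta$. The balls of radius $\eta$ around its points cover the cube, and each has volume at most $(\eta\sqrt{2\pi e/m})^m$. Hence $|\mathcal N|\ge(\sqrt N/9)^m$.

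The polynomials of degree at most $d$ on the cube form a space of dimension $\binom{d+m}{m}\le(6d/m)^m$. If $d<m\sqrt N/54$, there are therefore weights $\sigma_x$, $x\in\mathcal N$, that annihilate this space and satisfy $\sum_x|\sigma_x|=1$. Let the experiment pay one if the point of $\mathcal N$ nearest to $\hat x$ has positive weight, and zero otherwise. The positive weights sum to $1/2$, so the expected payoff satisfies $\sum_x\sigma_xf(x)\ge\frac38-\frac18=\frac14$. This contradicts $\Delta_{n,d}<1/4$. Hence $d\ge m\sqrt N/54$, which proves (b). ■

The product in (b) is taken in parameter space and does not make the uncertainty set rectangular. For $k=1$, claim (b) shows that every parameter set requires a degree of order at least $\sqrt H$.

## 4 Ellipsoidal Parameter Sets

Without structural information about the MDP, $q$ is of the order of the number of transitions and may far exceed $H$. Theorem 3.5 (a) is then no better than truncation. We now show that the number of constraints can take the place of the number of parameters.

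### 4.1 A Dimension-Free Bound

As in [24], let $\Xi=\{\xi:g_l(\xi)\ge0,\ l=1,\dots,L\}$ be bounded, where the $g_l$ are concave quadratic or affine functions that are all positive at some point. Move the origin to a maximiser of $\prod_lg_l$ over $\Xi$, and rescale the $g_l$ so that

$$g_l(\xi)=1+2a_l^\top\xi-\|\Omega_l\xi\|^2.$$

Optimality of the origin means that $\sum_la_l=0$. Define $\alpha_l(\xi):=1+a_l^\top\xi$ and $y_l(\xi):=(a_l^\top\xi,\Omega_l\xi)$, so that $g_l=\alpha_l^2-\|y_l\|^2$. Then

$$\Xi=\{\xi:\|y_l(\xi)\|\le\alpha_l(\xi)\ \ \forall l\},\qquad\sum_l\alpha_l=L,\qquad\alpha_l\ge\tfrac12\ \text{ on }\Xi.\tag{9}$$

We call $\kappa:=\max_l\max_{\xi\in\Xi}\alpha_l(\xi)$ the *asymmetry* of the description. By (9), we have $1\le\kappa\le(L+1)/2$. Moreover, $\kappa=1$ if all $g_l$ are symmetric about a common centre. This covers ellipsoids, boxes and products of ellipsoids.

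**Theorem 4.1** *If $\Xi$ is described by $L$ concave quadratic inequalities with asymmetry $\kappa$, then*

$$D(\epsilon)\le C\sqrt{\kappa LH}\,\log^{7/2}(2H/\epsilon).$$

*In particular, for every ellipsoid of any dimension, $H\ge2$ and $\epsilon<1/8$, we have*

$$c\sqrt H\;\le\;D(\epsilon)\;\le\;C\sqrt H\,\log^{7/2}(2H/\epsilon).$$

The idea is easiest to see for a ball. In $n$ stages, an experiment can measure about $m$ orthogonal directions $n/m$ times each. Approximating these measurements costs a degree of about $\sqrt{m\cdot n/m}=\sqrt n$, whatever the value of $m$. An experiment may, however, mix all values of $m$, choose its directions adaptively, and exploit probabilities that vanish on the boundary of $\Xi$. Section 4.2 deals with the first two difficulties and Section 4.3 with the third.

For the rest of this section, fix $n$ and $\delta\in(0,1/10]$, and set $\Lambda:=\log(n/\delta)$. We will prove that

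$$\Delta_{n,d}\le7\delta\qquad\text{for some }d=\mathcal O\big(\sqrt{\kappa Ln}\,\Lambda^3\big).\tag{10}$$

We may assume that $L\le n$ and $\Lambda\le n$, since otherwise $d=n$ will do. With a large absolute constant $C_0$, set

$$J:=\big\lceil\log_2\sqrt{\kappa Ln}\big\rceil,\quad m_0:=\lceil C_0L\Lambda\rceil,\quad n_0:=\lceil C_0\kappa n\Lambda^3\rceil,\quad T:=\lceil C_0\kappa Ln\Lambda^3\rceil.$$

Then $J$ and the logarithms of $m_0$, $n_0$ and $T$ are $\mathcal O(\Lambda)$, and $T\ge4^J\Lambda$. Finally, let $y:=(y_1,\dots,y_L)/\sqrt{\kappa L}$. This linear function of $\xi$ satisfies $\|y\|^2\le\sum_l\alpha_l^2/(\kappa L)\le1$ on $\Xi$.

### 4.2 Layered Experiments

We first separate frequently measured directions from rarely measured ones without looking ahead. The filter in the following proof is a variant of the online principal component analysis of Boutsidis *et al.* [5]. Sorting observations into layers of different precision is familiar from linear bandits [1].

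**Lemma 4.2** *There is a rule that splits each member $w_i$ of a sequence of at most $T$ unit vectors as $w_i=w_i^1+\dots+w_i^{J+1}$, using only $w_1,\dots,w_i$, such that $\|w_i^j\|\le1$ and*

*(a) for $j\le J$, the vectors $w_1^j,w_2^j,\dots$ span a space of dimension at most $2^j$;*

*(b) for $j\le J+1$, we have $\sum_iw_i^j(w_i^j)^\top\preceq12\,T2^{-j}I$.*

**Proof** A *filter* with threshold $\theta\ge1$ receives vectors of norm at most one and emits residuals $b_1,b_2,\dots$ as follows. Let $B_i:=\sum_{k<i}b_kb_k^\top$, and let $V_i$ be spanned by the eigenvectors of $B_i$ with eigenvalues at least $\theta$. The filter retains the projection of its $i$th input onto $V_i$ and emits the remainder as $b_i$.

Since $b_i\perp V_i$, the matrix $B_{i+1}$ agrees with $B_i$ on $V_i$. It also leaves $V_i^\perp$ invariant and has norm at most $\theta+1$ there. By induction, $V_i\subseteq V_{i+1}$ and $B_i\preceq2\theta I$. Moreover, $\dim V_i\le\operatorname{tr}(B_i)/\theta\le T/\theta$.

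Pass the sequence through $J$ successive filters with thresholds $\theta_j:=T2^{-j}$. Let $w_i^j$ be the part retained by filter $j$, and let $w_i^{J+1}$ be the final residual. Claim (a) is immediate, as is (b) for $j=J+1$. For $j\le J$, the outer products of the inputs of filter $j$ sum to at most $4\theta_jI$, and those of its residuals to at most $2\theta_jI$. As $w_i^j$ is the difference of an input and a residual, (b) follows. ■

To *probe* a unit vector $w$, we append it to the sequence of vectors probed so far and split it according to Lemma 4.2. For $j=1,\dots,J+1$, we then toss the coin $\frac12(1+\frac14(w^j)^\top y)$ and record its outcome as $\sigma_j=\pm1$. We say that this toss belongs to *layer $j$*. The probe returns $4\sum_j\sigma_j$, which has mean $w^\top y$.

A *layered experiment* is an experiment that consists of probes and of tosses of arbitrary further coins on $\Xi$. We call the latter *anchor coins* and assign them to layer 0. On every path, there may be at most $T$ probes and at most $n_0$ anchor tosses, and at most $m_0$ distinct anchor coins may occur.

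**Lemma 4.3** *The expected payoff $f$ of a layered experiment satisfies $E_d(f;\Xi)\le2\delta$ for some $d=\mathcal O(\sqrt{\kappa Ln}\,\Lambda^3)$.*

**Proof** Write $F_\omega=\prod_{j=0}^{J+1}F_\omega^j$, where $F^j_\omega$ collects the factors from layer $j$. Suppose that we assign an arbitrary success probability to each node of layer $j$ and multiply the resulting probabilities of the layer-$j$ outcomes along the path to $\omega$. We call such a function of $\omega$, and any mixture of such functions, a *$j$-weight*. For fixed $\xi\in\Xi$, $F_\omega^j(\xi)$ is a $j$-weight. Assigning probabilities to the nodes of all layers defines a distribution on the leaves. Hence

$$\sum_\omega\prod_{j=0}^{J+1}Q_\omega^j=1\quad\text{whenever each $Q^j$ is a $j$-weight.}\tag{11}$$

Let $\delta':=\delta/(J+2)$. For each $j$, we will construct polynomials $h_\omega^j$ of degree at most $d_j$ with the following property: for every $\xi\in\Xi$, there is a $j$-weight $Q^j$ such that

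$$|F_\omega^j(\xi)-h_\omega^j(\xi)|\le\delta'Q_\omega^j\qquad\text{for all }\omega.\tag{12}$$

The polynomial $h:=\sum_\omega r_\omega\prod_jh_\omega^j$ then has degree at most $\sum_jd_j$, and (11) gives

$$|f-h|\le\sum_\omega\Big[\prod_j(F_\omega^j+\delta'Q_\omega^j)-\prod_jF_\omega^j\Big]=(1+\delta')^{J+2}-1\le2\delta.$$

Constant factors $F_\omega^j$ need no approximation, and we ignore them below.

*Layer 0.* The function $F_\omega^0$ depends on $\xi$ through at most $m_0$ linear forms. We regard it as a function on the corresponding image $X$ of $\Xi$, a convex body of dimension at most $m_0$. After padding with ones, it is a product of $n_0$ affine functions $\ell_i$ that are non-negative on $X$. Let $x^*$ attain its maximum $M_\omega>0$ over $X$.

First-order optimality of $x^*$ for $\sum_i\log\ell_i$ states that $\sum_i\ell_i(x)/\ell_i(x^*)\le n_0$ on $X$. The functions $\ell_i/(n_0\ell_i(x^*))$ can therefore be completed to a measurement. By the inequality of arithmetic and geometric means, $|F_\omega^0(\zeta)|\le M_\omega\Phi_X(\zeta)^{n_0}$. Lemma 3.1 with $\tau=k/n_0$ yields

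$$E_{k+2}(F_\omega^0;X)\le(6m_0k)^{4m_0}e^{-k^2/(2n_0)}M_\omega.$$

To bound $M_\omega$, we use Laplace's mixture from sequential prediction [6, Chapter 9]. Number the distinct anchor coins on each path in order of first appearance. Give every toss of the $i$th coin the success probability $p_i$, and average over $p\in[0,1]^{m_0}$ to obtain a 0-weight $Q^0$. If a coin shows $s$ successes in $t$ tosses, it contributes $(t+1)^{-1}\binom ts^{-1}$ to $Q_\omega^0$ and at most $\binom ts^{-1}$ to $F^0_\omega$. Thus $M_\omega\le(n_0+1)^{m_0}Q_\omega^0$, and (12) holds with

$$d_0=\mathcal O\big(\sqrt{n_0m_0\Lambda}\big)=\mathcal O\big(\sqrt{\kappa Ln}\,\Lambda^{5/2}\big).$$

*Layers $1,\dots,J$.* For every $j\ge1$, we have $F_\omega^j(\xi)=G(y(\xi))$ with $G(x):=\prod_i\frac12(1+\frac14\sigma_i(w_i^j)^\top x)$, where the vectors and signs are those on the path to $\omega$. If $x$ and $x'$ are real and $\|x\|\le2$, then each bracket is at least $1/2$ at $x$. Replacing $x$ with $x+\mathrm ix'$ multiplies its modulus by at most $\exp(((w_i^j)^\top x')^2/8)$. By Lemma 4.2 (b),

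$$|G(x+\mathrm ix')|\le G(x)\exp\big(2T2^{-j}\|x'\|^2\big).\tag{13}$$

Now let $j\le J$. Then $G$ depends only on the projection of its argument onto the span $V$ of the $w_i^j$, and $\dim V\le2^j$. Let $X$ be the unit ball of $V$, and set $\tau:=2^j\sqrt{\Lambda/T}\le1$.

Suppose that $\Phi_X(x+\mathrm ix')\le\cosh\tau$. For every unit vector $u\in V$, the measurement $(1\pm u^\top\zeta)/2$ shows that $u^\top(x+\mathrm ix')$ lies in the ellipse with foci $\pm1$ and semi-axes $\cosh\tau$ and $\sinh\tau$. Hence $\|x\|\le\cosh\tau\le2$ and $\|x'\|\le\sinh\tau\le2\tau$. Lemma 3.1 and (13) give

$$E_{k+2}(G;X)\le(6\cdot2^jk)^{4\cdot2^j}\exp\big(8\cdot2^j\Lambda-k\tau\big)\max_{\|x\|\le2}G(x).\tag{14}$$

To bound the maximum, apply the Gram–Schmidt process to $w_1^j,w_2^j,\dots$ in this order, which gives an orthonormal basis $e_1,e_2,\dots$ of $V$. The coordinates of $w_i^j$ in this basis are known at the node where its coin is tossed. For each fixed $\gamma\in\mathbb R^{2^j}$ with $\|\gamma\|\le2$, the function $\omega\mapsto G(\sum_{\nu\le\dim V}\gamma_\nu e_\nu)$ is therefore a $j$-weight.

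Let $Q^j$ be the average of these weights over a $(1/T)$-net of the ball of radius two with at most $(5T)^{2^j}$ points. Since $\log G$ is $(T/2)$-Lipschitz on this ball, the maximum in (14) is at most $2(5T)^{2^j}Q_\omega^j$. For $k:=\lceil C_1\sqrt{T\Lambda}\rceil$, we have $k\tau\ge C_12^j\Lambda$, while the logarithms of all other factors in front of $Q^j_\omega$ sum to $\mathcal O(2^j(\Lambda+\log C_1))$. For a large constant $C_1$, we obtain (12) with

$$d_j=\mathcal O\big(\sqrt{T\Lambda}\big)=\mathcal O\big(\sqrt{\kappa Ln}\,\Lambda^2\big).$$

*Layer $J+1$.* We replace $G$ with its Taylor polynomial of degree $k$ at the origin. Fix $y=y(\xi)$, and apply Cauchy's formula to $\zeta\mapsto G(\zeta y)$ on the circle $|\zeta|=2$. By (13), the remainder is at most

$$2^{-k}\exp(4T2^{-J})\cdot\frac1{2\pi}\int_0^{2\pi}G(2y\cos\phi)\,\mathrm d\phi.$$

The average over $\phi$ is a $(J+1)$-weight. Hence (12) holds with $d_{J+1}=\mathcal O(T2^{-J}+\Lambda)=\mathcal O(\sqrt{\kappa Ln}\,\Lambda^3)$.

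Summing the degrees and recalling that $J=\mathcal O(\Lambda)$ completes the proof. ■

### 4.3 Reduction to Layered Experiments

The coins used by probes are nearly fair, so they cannot resolve very small probabilities efficiently. The next lemma shows that a few anchor coins make up for this.

**Lemma 4.4** *The expected payoff of every $n$-stage experiment on $\Xi$ is uniformly within $5\delta$ of a mixture of expected payoffs of layered experiments.*

**Proof** See Appendix A. ■

**Proof of Theorem 4.1** Since $E_d$ is a seminorm, Lemmas 4.3 and 4.4 imply (10). Choose $n$ as in (5) and $\delta:=\epsilon/(42H)$. Then $\Lambda=\mathcal O(\log(2H/\epsilon))$ and $n=\mathcal O(H\log(2H/\epsilon))$, which gives the upper bound. The lower bound is Theorem 3.5 (b) with $k=1$. ■

For a product of $L$ ellipsoids we have $\kappa=1$. Theorems 3.5 and 4.1 thus show that its required degree is $\sqrt{\min\{L,H\}\,H}$ up to logarithmic factors.

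## 5 Confidence Ellipsoids

The bounds so far concern the worst MDP for a given parameter set. We now fix the MDP and let the ellipsoid shrink. The argument is in the spirit of Polyak's convexity principle for small balls [20]: the curvature of the set outweighs that of the constraints.

Let $\Xi$ be an ellipsoid, and choose coordinates in which it is the unit ball. Let $\xi^*$ attain the minimum in (1), let $W$ be the Jacobian of $v$ at $\xi^*$, and let $K_s$ be the constant Jacobian of the $s$th row of $P$.

**Proposition 5.1** *If $(1-\lambda)\|W^\top p_0\|\ge2\lambda\max_s\|K_s^\top W\|$, then $z_1=z^*$.*

**Proof** Write $g:=W^\top p_0$ and $h:=\xi-\xi^*$. If $g\ne0$, then optimality implies $\xi^*=-g/\|g\|$. In either case, $g^\top h\ge\|g\|\|h\|^2/2$ on $\Xi$. The affine function

$$\vartheta(\xi):=v(\xi^*)+Wh-(g^\top h)\mathbf 1$$

satisfies $p_0^\top\vartheta\equiv z^*$. Using the identity $v=r+\lambda Pv$ and its derivative at $\xi^*$, we find

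$$[r+\lambda P\vartheta-\vartheta]_s=\lambda h^\top K_s^\top Wh+(1-\lambda)g^\top h.$$

By assumption, this is non-negative on $\Xi$, so $\vartheta$ is feasible in (2). ■

Consider the confidence region $\Xi^n$ that [24, Section 5.3] constructs from an observation history of length $n$ at a fixed confidence level. We impose the assumptions (A1), (A2) and (A3') of that paper, which require that the true parameter $\xi^0$ is interior and identifiable and that the observed chain is irreducible. By [24, Lemma C.2], with probability tending to one, $\Xi^n$ is then an ellipsoid whose semi-axes are all of exact order $n^{-1/2}$, and its centre converges to $\xi^0$ in probability.

**Corollary 5.2** *Assume in addition that the gradient of $p_0^\top v$ at $\xi^0$ is nonzero. With probability tending to one, the optimal value of the semidefinite program (20) in [24] equals the worst-case expected total reward over $\Xi^n$.*

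**Proof** After mapping $\Xi^n$ to the unit ball, the left-hand side of the condition in Proposition 5.1 is of exact order $n^{-1/2}$, while the right-hand side is of order at most $n^{-1}$. Hence $z_1=z^*$ with probability tending to one. By [24, Theorem 3.8], the semidefinite program never exceeds $z_1$, and it attains $z_1$ for a single quadratic constraint. Redundant constraints do not affect this, since their multipliers can be set to zero. ■

## 6 Conclusion

We asked which degree a polynomial reward to-go approximation needs in a non-rectangular robust MDP. The asymptotic convergence rate is the same for all convex parameter sets and is attained by an MDP with two states. The degree needed for a given accuracy does depend on the set. In high dimensions it is linear in the horizon for boxes, but it grows only with the square root of the horizon for ellipsoids, up to logarithmic factors.

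We have not optimised the logarithmic factors. For $L$ quadratic constraints without a common centre, the worst-case dependence on $L$ remains between $\sqrt L$ and $L$. Finally, our results concern the degree of the approximation and do not give a polynomial time algorithm, since verifying the constraints of (2) is a separate problem.

## A Proof of Lemma 4.4

We simulate the given experiment by a randomised procedure that uses only anchor tosses and probes, in the manner of an approximate Bernoulli factory [11]. Fixing the internal random numbers of the procedure yields a layered experiment, so its expected payoff is a mixture of the required form. We fix $\xi\in\Xi$ for the analysis and suppress it from the notation. The procedure does not know $\xi$.

**Rejection sampling.** For a unit vector $u$, define the affine function $\psi_{l,u}:=\alpha_l-u^\top y_l$. It takes values in $[0,2\kappa]$ on $\Xi$ and equals one at the origin.

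The origin is a Slater point of (9). By conic duality, every affine function that is non-negative on $\Xi$ therefore has the form $\nu_0+\sum_l(\nu_l\alpha_l-b_l^\top y_l)$ with $\nu_0\ge0$ and $\|b_l\|\le\nu_l$. Since $\sum_l\alpha_l=L$, we may take $\nu_0=0$. Every point of a unit ball is a convex combination of two unit vectors, so any measurement can be written as a finite sum

$$\ell_i=\sum_{l,u}\nu(i,l,u)\,\psi_{l,u}\qquad\text{with }\nu\ge0.$$

Evaluating at the origin shows that $\nu$ is a probability distribution.

In one *round*, we draw $(i,l,u)$ from $\nu$ and accept outcome $i$ with probability $\psi_{l,u}/(24\kappa)$. A round accepts with total probability $1/(24\kappa)$, and the accepted outcome has distribution $(\ell_i)$. By the Chernoff bound, $n':=\lceil384\kappa n\rceil$ rounds complete the experiment except with probability $e^{-2n}\le\delta$. It remains to simulate the acceptance decisions.

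We need two inequalities. Extend $y_l/\alpha_l$ by one coordinate to a unit vector $\tilde y$. Then $\psi_{l,u}=\frac{\alpha_l}2\|(u,0)-\tilde y\|^2$. For unit vectors $u$ and $\bar u$, the triangle inequality thus gives

$$\psi_{l,u}\le2\psi_{l,\bar u}+\alpha_l\|u-\bar u\|^2\qquad\text{and}\qquad\alpha_l\|u-\bar u\|^2\le4(\psi_{l,u}+\psi_{l,\bar u}).\tag{15}$$

**The state of the procedure.** Let $N:=C_2\Lambda^2$ for a large constant $C_2$, and let $p:=4\exp(-cN/(J+1))$ for a small constant $c$. The procedure first tosses each anchor coin $\alpha_l/\kappa$ exactly $\lceil\kappa N\rceil$ times. It multiplies the success frequency by $3\kappa/2$ and projects the result onto $[1/2,\kappa]$ to obtain $\hat\alpha_l$. For each $l$, it also stores a unit vector $\bar u_l$, initially arbitrary, and a number $\beta_l$, initially $2\kappa$. We call the state *valid* if

$$\alpha_l\le\hat\alpha_l\le2\alpha_l,\qquad\psi_{l,\bar u_l}\le\beta_l\qquad\text{and}\qquad\beta_l\ge\frac1{2n}\qquad\text{for all }l.$$

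Since $\alpha_l/\kappa\ge1/(2\kappa)$, the Chernoff bound shows that the initial state is valid with probability at least $1-Lp$. The procedure aborts with payoff zero as soon as some $\beta_l$ falls below $1/(2n)$.

In a round with draw $(i,l,u)$, the procedure computes

$$b:=\beta_l+\hat\alpha_l\|u-\bar u_l\|^2\in[1/(2n),\,6\kappa].$$

With probability $1-b/(6\kappa)$, it rejects without tossing any coin. Otherwise the round is *active*, and the procedure should accept with probability $\psi_{l,u}/(4b)$. In a valid state, (15) implies $\psi_{l,u}\le2b$.

**Two estimators.** An active round uses the following unbiased estimators of $\psi_{l,u}$.

* The *direct* estimator tosses the anchor coin $\psi_{l,u}/(2\kappa)$ exactly $\lceil\kappa N/b\rceil$ times and returns $2\kappa$ times the success frequency.
* The *indirect* estimator uses the identity $\psi_{l,u}=\psi_{l,\bar u_l}+(\bar u_l-u)^\top y_l$. It estimates the first term directly, with $\lceil\kappa N/b\rceil$ tosses. The second term equals $\sqrt{\kappa L}\,\|u-\bar u_l\|\,w^\top y$ for a known unit vector $w$, and $w^\top y$ is estimated by the average of $\lceil\kappa LN/b\rceil$ probes of $w$.

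Call an estimate *accurate* if its error is at most $b/100$. We claim that, given any history that ends in a valid state, either estimate is accurate with probability at least $1-p$.

The scaled anchor tosses lie in $[0,2\kappa]$ and have variance at most $4\kappa b$. By Bernstein's inequality, their average errs by more than $b/200$ with probability at most $p/2$. The coins of the probes are determined before the first of them is tossed, so their outcomes are independent. Since $\|u-\bar u_l\|^2\le2b$, Hoeffding's inequality shows that the second term errs by more than $b/200$ with probability at most $2\exp(-N/(64\cdot200^2(J+1)))\le p/2$. This proves the claim. Note also that both estimates are always $\mathcal O(n^3b)$ in absolute value.

**An active round.** The procedure obtains an estimate $\hat\psi$ as follows.

1. If $b\le12/n$, let $\hat\psi$ be a direct estimate.
2. If $b>12/n$, compute an indirect estimate as a test. If the test exceeds $b/50$, let $\hat\psi$ be a second, fresh indirect estimate.
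3. If $b>12/n$ and the test does not exceed $b/50$, let $\hat\psi$ be a direct estimate. Then set $\bar u_l:=u$ and halve $\beta_l$.

The procedure accepts with probability $\hat\psi/(4b)$, truncated to $[0,1]$.

Suppose that the state is valid and that the test, if there is one, is accurate. In Case 3 we have $\psi_{l,u}\le0.03\,b$, and (15) yields

$$b\le\beta_l+8(\psi_{l,u}+\psi_{l,\bar u_l})\le9\beta_l+0.24\,b.$$

Hence $b\le12\beta_l$. This gives $\psi_{l,u}\le\beta_l/2$ and $\beta_l>1/n$, so the updated state is valid.

In Case 2 we have $\psi_{l,u}>b/100$, and in the other cases $\hat\psi\ge0$ holds automatically. In all cases, an accurate $\hat\psi$ therefore lies in $[0,4b]$ and is not truncated. Since $\hat\psi$ is unbiased, the acceptance probability of the active round is $\psi_{l,u}/(4b)+\mathcal O(n^3p)$.

In summary, a round that starts in a valid state ends in a valid state with probability at least $1-p$, and it accepts with probability $\psi_{l,u}/(24\kappa)+\mathcal O(n^3p)$. We can thus couple the procedure, round by round, with the exact rejection sampler. The two agree for $n'$ rounds, and all states are valid, except with probability $\mathcal O(Lp+n'n^3p)=\mathcal O(n^5p)$. This is at most $\delta$ if $C_2$ is large enough. If the experiment is not complete after $n'$ rounds, the procedure stops with payoff zero.

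**The budgets.** Let $Z_1,\dots,Z_{n'}$ be adapted random variables in $[0,B]$ whose conditional means are at most $\mu$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_kZ_k/B)\le\exp(2n'\mu/B)$, and hence

$$\mathbb P\Big(\sum_kZ_k>2n'\mu+B\Lambda\Big)\le e^{-\Lambda}\le\delta.\tag{16}$$

We apply (16) three times.

* An active round needs at most $4\kappa N/b\le8\kappa Nn$ anchor tosses, and a round is active with probability $b/(6\kappa)$. With $B=8\kappa Nn$ and $\mu=N$, we obtain $\mathcal O(\kappa n\Lambda^3)$ tosses. This bound also absorbs the $L\lceil\kappa N\rceil$ initial tosses.
* The same argument, with $B$ and $\mu$ multiplied by $L$, gives $\mathcal O(\kappa Ln\Lambda^3)$ probes.
* A round is active and falls under Case 1 with probability at most $2/(\kappa n)$. With $B=1$, we obtain $\mathcal O(\Lambda)$ such rounds.

Outside Case 1, the only anchor coins are the $\alpha_l/\kappa$ and those belonging to the successive vectors $\bar u_l$. Each $\bar u_l$ changes $\mathcal O(\log(4\kappa n))$ times, because every change halves $\beta_l$. The number of distinct anchor coins is therefore $\mathcal O(L\Lambda)$.

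If $C_0$ is large enough relative to $C_2$, the budgets $n_0$, $T$ and $m_0$ are thus respected except with probability $3\delta$. We let the procedure abort before it would exceed any of them, which enforces the budgets on every path. Altogether, its payoff differs from that of the original experiment with probability at most $5\delta$. ■
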